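\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}

\title{Model-based Reinforcement Learning with Subpolynomial\\
Dependence on the Kolmogorov Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

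\begin{document}
\maketitle

\begin{abstract}
We study the Bayesian regret of \emph{posterior sampling for reinforcement learning} (PSRL) when the dynamics lie in a known function class.
The standard guarantee after $T$ steps is $\tilde O(\sqrt{d_K d_E T})$, where $d_E$ is the eluder dimension of the class and the Kolmogorov dimension $d_K$ measures its metric entropy.
We show that, when the noise has bounded total variance, this is only the first of a sequence of bounds
\[
d_K^{1/2}d_E^{1/2}\sqrt T,\qquad d_K^{1/4}d_E\sqrt T,\qquad d_K^{1/6}d_E^{4/3}\sqrt T,\qquad\dots
\]
and that PSRL satisfies all of them, up to logarithms, for every prior.
For fixed eluder dimension, regret therefore grows more slowly than any power of $d_K$ or of the dimension of the state.
A lower bound for all algorithms shows that each member of the sequence is optimal over the range of metric entropies in which it is the smallest.
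\end{abstract}

\section{Introduction}

An agent that controls an unknown Markov decision process (MDP) must gather information about its environment while it collects rewards.
Its regret is the reward that it loses in comparison with an agent that knows the MDP.
When there are too many states to visit, low regret requires generalization, and a model-based agent generalizes through a class of candidate dynamics.
We ask how regret depends on the size of that class.

Osband and Van Roy \cite{ovr} gave the first general answer.
They extended the eluder dimension $d_E$ of Russo and Van Roy \cite{rvr13} to vector-valued functions, and bounded the Bayesian regret of PSRL by $\tilde O(\sqrt{d_Kd_ET})$.
The factor $d_K$ comes from a union bound over a cover of the class.
For vector-valued dynamics it can be far larger than $d_E$.
The eluder dimension counts the inputs needed to determine a function, whereas $d_K$ also pays for every coordinate of the output.

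Later work has improved many aspects of this result.
The Lipschitz condition of \cite{ovr} can be avoided by regressing on values \cite{ayoub} or by assuming Gaussian noise \cite{ren}.
Optimistic algorithms attain bounds that adapt to variance and have no polynomial dependence on the horizon \cite{huang,wang}.
The eluder dimension itself can be replaced by the decision-estimation coefficient \cite{foster}.
For a general class, the leading term of each of these bounds still contains the square root of its log covering number, or of an estimation error that is bounded by it.
Sharper results use the algebra of a particular class, as for tabular and linear mixture MDPs \cite{goo}, dynamics that are linear in known features \cite{kakade}, and Gaussian process priors \cite{flynn}.

In this paper we show that the square root of the log covering number is not the right dependence in general, and we identify what replaces it.
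The answer involves one more parameter, the noise dimension $\nu$, which compares the total variance of the noise with its largest variance in any one direction.
With $D=\min\{d_K,nd_E\}$ for states in $\Real^n$, the factor $d_K$ is replaced by the smallest of the geometric means
\[
\big(D\cdot\nu d_E^2\cdot\nu d_E^3\cdots\nu d_E^J\big)^{1/J},\qquad J=1,2,\dots
\]
The choice $J=1$ recovers the rate of \cite{ovr}.
Larger $J$ gives a polynomial improvement as soon as $D$ is polynomially larger than $\nu d_E^2$.
This is the regime of high-dimensional states whose dynamics depend on few features.
The algorithm is unchanged, and the class need not be linear, convex or smooth.
We also show that no algorithm can improve on the resulting exponents.
To our knowledge both results are new.
We do not address dependence on the horizon.

Our analysis alternates between two known devices.
The first describes a function by its values at a few well-chosen times, as in online learning \cite{bps,rst}.
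The second combines a Bayesian mixture with Fano's inequality, as in \cite{yb}.
We connect them through short lists of predictions, which play a similar intermediate role in multiclass learning \cite{brukhim}.
The new step is to observe that a round trip between the two devices shortens the description of the unknown function, and that it can be repeated.

\section{Problem formulation}

We use the episodic model of \cite{ovr}.
An MDP $M=(\Sc,\Ac,R^M,P^M,\tau,\rho)$ has reward distributions $R^M(x)$ and transition distributions $P^M(x)$ for $x\in\Xc=\Sc\times\Ac$.
The horizon $\tau$ and the initial distribution $\rho$ are known.
We write $\overline r^M(x)$ for the mean reward and $V^M_{\mu,i}(s)$ for the expected reward of policy $\mu$ over steps $i,\dots,\tau$ from state $s$, with $V^M_{\mu,\tau+1}=0$.
For each $M$ we fix an optimal policy $\mu^M$.

The true MDP $M^*$ is drawn from a prior $\phi$.
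Episode $k$ begins at time $t_k=(k-1)\tau+1$ in a state drawn from $\rho$.
At time $t$ the agent applies $x_t=(s_t,a_t)$ and observes a reward $r_t$ and a successor state $s'_t$.
The history $H_t$ consists of the observations made before time $t$.
If policy $\mu_k$ is used in episode $k$ and $T\ge2$ is a multiple of $\tau$, then
\[
{\rm Regret}(T,\pi,M^*)=\sum_{k=1}^{T/\tau}\int\big(V^{M^*}_{\mu^{M^*},1}-V^{M^*}_{\mu_k,1}\big)\,d\rho .
\]
All spaces are standard Borel, and we assume that the maps and relations we use are measurable.

States are represented by a known map $\psi:\Sc\to\Real^n$, and $\Real^n$ carries a norm $\|\cdot\|$ with dual $\|\cdot\|_*$.
In \cite{ovr}, $\psi$ is the identity and the norm is Euclidean.
The reader may keep this case in mind throughout.
The mean transition is $\overline p^M(x)=\int\psi\,dP^M(x)$.
We regard a class $\Pc$ of transitions as a class of kernels into $\Real^n$ through $\psi$, and a class $\Rc$ of rewards as a class of kernels into $\Real$.

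\begin{mydef}[Noise parameters]\label{def:noise}
A \emph{noise vector} of a class of kernels is $\xi=y-\Exp[y]$, where $y\sim G(x)$ for some member $G$ and input $x$.
The class has parameters $(C,\sigma,\nu)$, with $\sigma>0$ and $\nu\ge1$, if all its means have norm at most $C$ and
\[
\Exp\langle u,\xi_1\rangle^2\le\sigma^2\quad\text{whenever }\|u\|_*\le1,
\qquad
\Exp\|\xi_1+\dots+\xi_m\|^2\le\nu\sigma^2m,
\]
for every $m$ and all independent noise vectors $\xi_1,\dots,\xi_m$.
\end{mydef}

For the Euclidean norm, these conditions say that each noise covariance has operator norm at most $\sigma^2$ and trace at most $\nu\sigma^2$.
The $\sigma$-sub-Gaussian noise of \cite{ovr} always satisfies them with $\nu=n$.
If $\|\psi\|_2\le C$, as for bounded states or the one-hot encoding of a finite MDP, they hold with $\sigma=C$ and $\nu=1$.

Let $U^M_i(\Phi)=\int V^M_{\mu^M,i+1}\,d\Phi$ be the future value of a distribution $\Phi$ over states.
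We write $K^M$ for the smallest constant such that
\begin{equation}\label{eq:lip}
|U_i^M(\Phi)-U_i^M(\tilde\Phi)|\le K^M\Big\|\int\psi\,d\Phi-\int\psi\,d\tilde\Phi\Big\|
\end{equation}
for all $i$ and all $\Phi,\tilde\Phi\in\{P(x):P\in\Pc,x\in\Xc\}$.
Let $K^*=K^{M^*}$ and $\overline K=\Exp[(K^*)^2]^{1/2}$.
Let $B$ be any deterministic bound on the left side of \eqref{eq:lip}.
We may always take $B=2\tau C_\Rc$, and we may take $B=2KC_\Pc$ if $K^*\le K$ almost surely.

\section{Main results}

PSRL \cite{strens,orv} applies Thompson sampling \cite{thompson} once per episode.

\begin{algorithm}[h]
\caption{Posterior sampling for reinforcement learning ($\pi^{PS}$)}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State draw $M_k$ from the conditional distribution of $M^*$ given $H_{t_k}$
\State follow $\mu_k=\mu^{M_k}$ for one episode and record the observations
\EndFor
\end{algorithmic}
\end{algorithm}

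Our upper and lower bounds are both expressed through the function
\begin{equation}\label{eq:gamma}
\Gamma(q,\nu,D)=\min_{J\ge1}\Big(D\prod_{j=2}^J\nu q^j\Big)^{1/J},\qquad q\ge2,\quad \nu,D\ge1 .
\end{equation}
Consider a class with outputs in $\Real^n$ and parameters $(C,\sigma,\nu)$.
We use the same symbol $\Fc$ for the class and for its set of mean functions.
Let $N(\Fc,\alpha)$ be its covering number in the norm $\sup_x\|f(x)\|$, and let $\dim_E(\Fc,\alpha)$ be its eluder dimension, which we recall in Section~\ref{sec:eluder}.
At precision $\alpha=\sigma/\sqrt T$ we set
\[
d_E=\max\{1,\dim_E(\Fc,\alpha)\},\qquad
h_\Fc=1+\log N(\Fc,\alpha),\qquad
L=4\log\big(4Td_E(1+C/\sigma)\big).
\]
We assume that $d_E$ is finite, but $h_\Fc$ may be infinite.
The \emph{effective dimension} of the class is
\[
d_*=\Gamma\big(100d_E,\ \nu,\ \min\{h_\Fc,nd_E\}\big).
\]

\begin{theorem}[Expected regret for PSRL]\label{thm:main}
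Let $\phi$ be any prior on MDPs with rewards in $\Rc$ and transitions in $\Pc$, where both classes satisfy Definition~\ref{def:noise}. Then
\[
\Exp[{\rm Regret}(T,\pi^{PS},M^*)]\le\tilde D(\Rc;1,2C_\Rc)+\tilde D(\Pc;\overline K,B),
\]
where, with all parameters evaluated for the class $\Fc$,
\[
\tilde D(\Fc;K,B)=120\,KL^2\sigma\sqrt{d_E\,d_*\,T}+B\big(1+\tau d_E+14400L^3d_Ed_*\big).
\]
\end{theorem}

The leading term of \cite[Theorem 1]{ovr} has the same form, with the log covering number in place of $d_*$.
Since $d_*\le h_\Fc$, and since our precision is no finer than theirs once $T\ge\sigma^{-2}$, the dimension factor in our leading term is never worse by more than logarithms.
We pay for the improvement with those logarithms and with the lower-order term $d_Ed_*$.

There is one further difference.
The statement in \cite{ovr} has $\Exp[K^*]$ where ours has $\overline K$.
This makes no difference when $K^*$ is replaced by a deterministic bound.
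For random $K^*$ a change is unavoidable: Appendix~\ref{app:lip} gives a prior under which no algorithm satisfies the bound with $\Exp[K^*]$.

The Kolmogorov dimension is $d_K=\limsup_{\alpha\downarrow0}\log N(\Fc,\alpha)/\log(1/\alpha)$, so that $h_\Fc=O((1+d_K)\log T)$ for large $T$.
The table shows the factor $\sqrt{d_Ed_*}$, up to constants, for $\nu=1$ and $D=\min\{h_\Fc,nd_E\}$.
\[
\begin{array}{l|cccc}
\text{range of }D & [1,d_E^2] & [d_E^2,d_E^4] & [d_E^4,d_E^7] & [d_E^7,d_E^{11}]\\ \hline
\text{best }J & 1&2&3&4\\
\sqrt{d_Ed_*} & D^{1/2}d_E^{1/2} & D^{1/4}d_E & D^{1/6}d_E^{4/3} & D^{1/8}d_E^{13/8}
\end{array}
\]
Optimizing over $J$ gives a bound that is smaller than any power of $D$.

\begin{corollary}[Subpolynomial dependence on dimension]\label{cor:sub}
The leading transition term in Theorem~\ref{thm:main} is at most
\[
1200\,\overline KL^2\sigma\,d_E\sqrt{\nu T}\;
\exp\sqrt{\tfrac12\log(100d_E)\,\log\min\{n,h_\Pc\}} .
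\]
In particular this holds with $\sigma=C$ and $\nu=1$ if states have Euclidean norm at most $C$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:gamma}(b) below.
\end{proof}

A suitable choice of $\psi$ removes the Lipschitz constant.

\begin{corollary}[Value classes]\label{cor:value}
Suppose that the optimal value functions of all MDPs in the class lie in a finite set $\Vc$ of functions bounded by $b$ in absolute value.
Measure distances between transition distributions by $\max_{V\in\Vc}|\int V\,d(\Phi-\tilde\Phi)|$.
Then the leading transition term is
\[
O\Big(bL^2d_E\sqrt{T\log(2|\Vc|)}\;\exp\sqrt{\tfrac12\log(100d_E)\log h_\Pc}\Big).
\]
\end{corollary}
\begin{proof}
Take $\psi(s)=(V(s))_{V\in\Vc}$ with the maximum norm.
Then $K^*\le1$ and we may take $C=\sigma=b$.
Hoeffding's inequality and a union bound over $\Vc$ give $\nu=O(\log(2|\Vc|))$.
\end{proof}

For comparison, the value-targeted bounds of \cite{ayoub,huang} grow as $\sqrt{h_\Pc}$.
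Their eluder dimension is taken over triples $(s,a,V)$.
The dimension in \cite{ayoub} is no smaller than the one used here, since each input in one of our independent sequences can be paired with a $V$ that attains the norm.

Our second theorem shows that the function $\Gamma$ is not an artifact of the proof.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $q\ge2$ and $\tau\ge2$ be integers, let $\nu,D\ge1$ and $\sigma>0$, and write $\Gamma=\Gamma(q,\nu,D)$.
Let $T\ge q\Gamma$ be a multiple of $\tau$.
There is a prior on MDPs with Euclidean states, known rewards, $K^*\le1$ and transitions in a finite class $\Pc$ such that
\[
\sup_{\epsilon>0}\dim_E(\Pc,\epsilon)\le129q,\qquad
\log|\Pc|=O(D\log^2T),\qquad
n=O\big((\nu+D/q)\log^3T\big),
\]
the noise is $\sigma$-sub-Gaussian, $\Pc$ has parameters $(2\sigma,\sigma,\nu)$, and every algorithm $\pi$ satisfies
\[
\Exp[{\rm Regret}(T,\pi,M^*)]\ge\frac{\sigma\sqrt{q\,\Gamma\,T}}{400\log_2T}.
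\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
Apart from logarithms, the leading terms of the two theorems differ only by a constant factor in $q$.
Multiplying $q$ by $c\ge1$ multiplies $\Gamma$ by at most $c^{(J+1)/2}$, where the minimizer $J$ is at most $1+\log D/\log q$.
The leading terms therefore match up to logarithms whenever $D$ is bounded by any fixed power of $d_E$.
In particular, every exponent in the table is optimal.
The same theorem shows that the product $d_ED$ cannot be improved when $D\le\nu d_E^2$.

\section{Eluder dimension}\label{sec:eluder}

We use the definition of \cite{rvr13,ovr}, with a general norm.

\begin{mydef}[Eluder dimension]
An input $x$ is \emph{$\epsilon$-dependent} on $x_1,\dots,x_m$ if, for all $f,\tilde f\in\Fc$,
\[
\sum_{i=1}^m\|f(x_i)-\tilde f(x_i)\|^2\le\epsilon^2\quad\Longrightarrow\quad\|f(x)-\tilde f(x)\|\le\epsilon .
\]
Otherwise it is \emph{$\epsilon$-independent}.
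The number $\dim_E(\Fc,\epsilon)$ is the greatest length of a sequence in which, for a single $\epsilon'\ge\epsilon$, each term is $\epsilon'$-independent of the earlier terms.
\end{mydef}

\subsection{Eluder dimension for a specific function class}

The eluder dimension need not grow with the dimension of the state.
The following class consists of linear dynamics passed through a known nonlinear map, which may vary with the input and need not be monotone or act on coordinates separately.

\begin{prop}[Bi-Lipschitz links]\label{prop:link}
Let $\chi:\Xc\to\Real^p$ satisfy $\|\chi\|_2\le1$.
For each $x$, let $g_x:\Real^n\to\Real^n$ satisfy $\|u-u'\|_2\le\|g_x(u)-g_x(u')\|_2\le\kappa\|u-u'\|_2$.
If $\Fc=\{x\mapsto g_x(\Theta\chi(x)):\Theta\in\Real^{n\times p},\ \|\Theta\|_{\rm op}\le1\}$, then for $0<\epsilon\le1$
\[
\dim_E(\Fc,\epsilon)=O\big(\kappa^2p\log(2\kappa/\epsilon)\big).
\]
\end{prop}

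Appendix~\ref{app:link} gives the proof, which is the determinant argument of \cite{rvr13}.
This class has $h_\Fc=\tilde O(np)$.
For constant $\kappa$ and bounded states, the product bound gives a dimension factor $n^{1/2}p$, even with the help of Proposition~\ref{prop:link}.
Theorem~\ref{thm:main} gives $n^{1/4}p^{5/4}$ with $J=2$, and it gives $n^{o(1)}$ for fixed $p$ and $T$.

\section{Confidence sets}\label{sec:conf}

In this section $\Fc$ is either $\Rc$ or $\Pc$, the observation $y_t$ is accordingly $r_t$ or $\psi(s'_t)$, and $f^*$ is the true mean function.
Let $d=d_E$ and $\Hc_t=\sigma(H_t,x_t)$.
Given $\Hc_t$ and $M^*$, the observation $y_t$ is $f^*(x_t)$ plus a noise vector of the class.
All the objects constructed below belong to the analysis, and PSRL computes none of them.

The sets in \cite{ovr} are centered at a least squares estimate.
We center ours at sequential predictions, which we obtain by repeatedly exchanging two kinds of predictor.

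\begin{mydef}[List predictor]
A list predictor of accuracy $\epsilon$ and size $\Lambda$ is a sequence of $\Hc_t$-measurable lists, each of at most $\Lambda$ points in $\Real^n$.
It \emph{misses} at time $t$ if no point of the list is within $\epsilon$ of $f^*(x_t)$.
\end{mydef}

\begin{mydef}[Hinted predictor]
A hinted predictor of length $h$ is given by a random string $W=(W_1,\dots,W_T)$ and events $E_1,\dots,E_T$.
The string lies in a deterministic set $\Wc$ with $\log|\Wc|\le h$.
The hint $W_t$ is a function of $\Hc_t$ and $M^*$, and $E_t$ belongs to $\Kc_t=\sigma(\Hc_t,W_1,\dots,W_t)$.
The predictor has accuracy $\epsilon$ if
\[
\big\|f^*(x_t)-\Exp[f^*(x_t)\mid\Kc_t]\big\|\le\epsilon\quad\text{almost surely on }E_t .
\]
It \emph{misses} at time $t$ if $E_t$ does not occur.
\end{mydef}

The eluder dimension turns lists into hints.
The construction follows the experts of \cite{bps,rst}.

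\begin{lemma}[From lists to hints]\label{lem:tohints}
Suppose that a list predictor has accuracy $\epsilon$ and size $\Lambda$, and that $\epsilon'=2\sqrt d\,\epsilon\ge\alpha$.
Then there is a hinted predictor of accuracy $\epsilon'$ and length $d\log(1+T\Lambda)$ that misses only when the list predictor does.
\end{lemma}
\begin{proof}
We maintain a sequence of inputs, called the core, which is initially empty.
If $x_t$ is $\epsilon'$-independent of the core and the list does not miss, let $W_t\ge1$ be the position of the first list point $z_t$ within $\epsilon$ of $f^*(x_t)$, and append $x_t$ to the core.
Otherwise let $W_t=0$.
Let $E_t$ be the event that $x_t$ was $\epsilon'$-dependent on the core or has just been appended to it.
The core, its points $z_s$ and the event $E_t$ are all determined by $\Kc_t$.
Also, $E_t$ occurs whenever the list does not miss.

Since $\epsilon'\ge\alpha$, the core never has more than $d$ elements.
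So $W$ has at most $d$ nonzero entries, and there are at most $(1+T\Lambda)^d$ such strings.

Given $\Kc_t$, the law of $f^*$ is carried by the functions $f$ with $\|f(x_s)-z_s\|\le\epsilon$ at every core input.
Any two of these have total squared distance at most $4d\epsilon^2=\epsilon'^2$ on the core.
On $E_t$ their values at $x_t$ are therefore within $\epsilon'$ of each other, and hence within $\epsilon'$ of the conditional mean.
\end{proof}

The data turn hints back into lists.
Short hints can greatly improve the prediction of $y_t$ at only a few times.
At all other times, the bound on the noise leaves few possible values for $f^*(x_t)$.

\begin{lemma}[From hints to lists]\label{lem:tolists}
Suppose that a hinted predictor has accuracy $\epsilon\le\sigma$ and length $h\ge L$.
For each $\eta>0$ there is a list predictor of accuracy $5\epsilon$ and size $4\exp(6\nu\sigma^2\eta/\epsilon^2)$ that, with probability at least $1-e^{-L}$, has at most $5hL/\eta$ more misses.
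If $\eta\le\epsilon^2/(6\sigma^2)$, its size may be taken to be one.
\end{lemma}

This lemma is proved in Appendix~\ref{app:lists}.
Note that the size of the list does not depend on $n$ or on $h$.
Applying Lemma~\ref{lem:tolists} and then Lemma~\ref{lem:tohints} shortens the hints, at the cost of more misses and a factor $10\sqrt d$ in accuracy.
The function $\Gamma$ balances these costs.

\begin{lemma}[Properties of $\Gamma$]\label{lem:gamma}
Write $\Gamma=\Gamma(q,\nu,D)$ and let $J$ attain the minimum in \eqref{eq:gamma}.
\begin{enumerate}
\item[(a)] We have $q^{J-1}\le\Gamma\le\nu q^{J+1}$.
The numbers $D_1=\Gamma$ and $D_j=D_{j-1}\Gamma/(\nu q^j)$, for $2\le j\le J$, satisfy $D_1\le\dots\le D_J=D$.
\item[(b)] We have $\Gamma\le\nu q\exp\sqrt{2x\log q}$, where $x=\log\max\{1,D/(\nu q)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $j$th quantity in the minimum is $\Gamma_j=\nu(D/(\nu q))^{1/j}q^{(j+1)/2}\ge1$.
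It tends to infinity, so the minimum is attained.
We have $\Gamma_{j+1}^{j+1}=\Gamma_j^j\nu q^{j+1}$.
Hence $\Gamma_{J+1}\ge\Gamma$ gives $\Gamma\le\nu q^{J+1}$, and for $J\ge2$ the inequality $\Gamma_{J-1}\ge\Gamma$ gives $\nu q^J\le\Gamma$.
These facts and the identity $\Gamma^J=D\prod_{j=2}^J\nu q^j$ prove (a).
For (b), evaluate $\Gamma_j$ at $j=1+\lfloor\sqrt{2x/\log q}\rfloor$.
\end{proof}

\begin{prop}[Few large prediction errors]\label{prop:predict}
For each $\epsilon\in(0,\sigma]$ there are $\Hc_t$-measurable predictions $\hat f_t^\epsilon\in\Real^n$ such that, with probability at least $1-Le^{-L}$,
\[
\#\{t\le T:\|\hat f^\epsilon_t-f^*(x_t)\|>5\epsilon\}\le N_\epsilon:=31L^2\sigma^2d_*/\epsilon^2 .
\]
\end{prop}
\begin{proof}
We may assume that $N_\epsilon<T$.
Let $q=100d$ and $D=\min\{h_\Fc,nd\}$, and take $J$ and $D_j$ from Lemma~\ref{lem:gamma}, so that $D_1=d_*$.
Put $\epsilon_j=\epsilon q^{-(j-1)/2}$.
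The inequalities $q^{J-1}\le d_*$ and $N_\epsilon<T$ imply that $\epsilon_J\ge2\alpha$ and $J\le L$.
For $j=J,\dots,1$ we construct a hinted predictor of accuracy $\epsilon_j$ and length $LD_j$.

\emph{The first predictor.}
If $D=h_\Fc$, let $W_1$ name an element of a minimal $\alpha$-cover that is within $\alpha$ of $f^*$, and give no further hints.
If $D=nd$, use a fixed $\alpha/\sqrt d$-net of the ball of radius $C$ as a list.
It can be chosen with $\Lambda\le(1+2C\sqrt d/\alpha)^n$ points, so that $\log(1+T\Lambda)\le nL$, and we apply Lemma~\ref{lem:tohints}.
In both cases we obtain accuracy $2\alpha\le\epsilon_J$, length $LD_J$ and no misses.

\emph{From $j$ to $j-1$.}
Apply Lemma~\ref{lem:tolists} with
\[
\eta_j=\frac{LD_{j-1}\epsilon_j^2}{12d\nu\sigma^2}.
\]
The resulting lists have accuracy $5\epsilon_j$ and size $4\exp(LD_{j-1}/(2d))$.
Lemma~\ref{lem:tohints} converts them to a hinted predictor of accuracy $10\sqrt d\,\epsilon_j=\epsilon_{j-1}$.
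Since $D_{j-1}\ge d_*\ge q$, its length is at most
\[
d\log(5T)+LD_{j-1}/2\le LD_{j-1}.
\]
With probability at least $1-e^{-L}$, the number of new misses is at most
\[
\frac{5L^2D_j}{\eta_j}
=\frac{60Ld\nu\sigma^2}{\epsilon_j^2}\cdot\frac{d_*}{\nu q^j}
\le\frac{L\sigma^2d_*}{\epsilon^2}.
\]

\emph{The last step.}
Apply Lemma~\ref{lem:tolists} to the predictor with $j=1$, using $\eta=\epsilon^2/(6\sigma^2)$.
Let $\hat f_t^\epsilon$ be the single point of the list, or zero if the list is empty.
This step adds at most $30L^2\sigma^2d_*/\epsilon^2$ misses with probability at least $1-e^{-L}$.
Summing the misses and the failure probabilities over the $J\le L$ steps completes the proof.
\end{proof}

Let $I=\lceil\frac12\log_2T\rceil$ and $\mathcal I=\{2^{-i}\sigma:0\le i\le I\}$, so that $|\mathcal I|\le L/2$.
Our confidence sets are
\[
\Fc_t=\Big\{f\in\Fc:\ \#\{s<t:\|f(x_s)-\hat f^\epsilon_s\|>5\epsilon\}\le N_\epsilon\ \text{ for all }\epsilon\in\mathcal I\Big\}.
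\]
The set $\Fc_t$ is determined by $H_t$.

\begin{prop}[Coverage and radius]\label{prop:conf}
With probability at least $1-(4T)^{-2}$, we have $f^*\in\Fc_t$ for all $t\le T$.
Moreover, all $f,\tilde f\in\Fc_t$ satisfy
\[
\sum_{s<t}\min\{\|f(x_s)-\tilde f(x_s)\|^2,\sigma^2\}\le\beta:=14400L^3\sigma^2d_* .
\]
\end{prop}
\begin{proof}
By Proposition~\ref{prop:predict} and $L\ge8$, the failure probability is at most $L^2e^{-L}/2\le e^{-L/2}\le(4T)^{-2}$.
For every $u\ge0$,
\[
\min\{u^2,\sigma^2\}\le100\sigma^2/T+\sum_{\epsilon\in\mathcal I}400\epsilon^2\,\Ind\{u>10\epsilon\}.
\]
To see this, consider the largest $\epsilon\in\mathcal I$ with $u>10\epsilon$.
Either $\epsilon=\sigma$ or $u\le20\epsilon$, and if there is no such $\epsilon$ then $u\le10\sigma/\sqrt T$.
Two members of $\Fc_t$ differ by more than $10\epsilon$ at no more than $2N_\epsilon$ times $s<t$.
The sum is therefore at most $100\sigma^2+12400L^3\sigma^2d_*\le\beta$.
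\end{proof}

\subsection{Bounding the sum of set widths}

For a time $t$ in episode $k$, let $w_t=\sup_{f,\tilde f\in\Fc_{t_k}}\|f(x_t)-\tilde f(x_t)\|$, with $w_t=0$ if the set is empty.
The counting argument of \cite{rvr13,ovr} still applies to our truncated distances.
Appendix~\ref{app:widths} gives the details.

\begin{lemma}[Large widths]\label{lem:widths}
For $\alpha\le\epsilon\le\sigma$ we have $\#\{t\le T:w_t>\epsilon\}\le(\tau+\beta/\epsilon^2)d$.
\end{lemma}

\begin{prop}[Sum of squared widths]\label{prop:widths}
After removing at most $(\tau+\beta/\sigma^2)d$ times, the remaining widths satisfy $\sum_tw_t^2\le\beta dL$.
\end{prop}
\begin{proof}
Sort the widths as $w_{(1)}\ge\dots\ge w_{(T)}$ and remove those with index $i\le(\tau+\beta/\sigma^2)d$.
By Lemma~\ref{lem:widths}, each remaining width is at most $\sigma$.
If such a width $w_{(i)}$ exceeds $\alpha$, then letting $\epsilon\uparrow w_{(i)}$ in that lemma gives $w_{(i)}^2\le\beta d/(i-\tau d)$.
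The remaining sum is thus at most $T\alpha^2+\beta d(1+\log T)\le\beta dL$.
\end{proof}

\section{Analysis}

We now prove Theorem~\ref{thm:main}, using the reduction to confidence sets from \cite{rvr14,orv}.
Given $H_{t_k}$, the MDPs $M_k$ and $M^*$ have the same distribution.
We may therefore replace the optimal value of $M^*$ by that of $M_k$ in the expected regret of episode $k$.
Subtracting the Bellman equations for $\mu_k$ in $M_k$ and in $M^*$, and summing along the observed trajectory, gives
\begin{equation}\label{eq:bellman}
\Exp[{\rm Regret}(T,\pi^{PS},M^*)]=\Exp\sum_{t=1}^T\big(\delta_t^\Rc+\delta_t^\Pc\big).
\end{equation}
Here, if $t$ is step $i$ of episode $k$,
\[
\delta_t^\Rc=\overline r^{M_k}(x_t)-\overline r^{M^*}(x_t),\qquad
\delta_t^\Pc=U_i^{M_k}(P^{M_k}(x_t))-U_i^{M_k}(P^{M^*}(x_t)).
\]

\subsection{Lipschitz continuity}

Consider the transition terms, and write $K_k=K^{M_k}$.
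By \eqref{eq:lip},
\[
|\delta^\Pc_t|\le\min\big\{B,\ K_k\|\overline p^{M_k}(x_t)-\overline p^{M^*}(x_t)\|\big\}.
\]
Let $G$ be the event that $\overline p^{M^*}$ and $\overline p^{M_k}$ both lie in $\Fc_{t_k}$ for every $k$.
Since $\Fc_{t_k}$ is determined by $H_{t_k}$, the two functions are excluded from it with the same probability.
Proposition~\ref{prop:conf} then gives $\Prob(G^c)\le(T+1)/(4T)^2\le1/T$.
So $G^c$ contributes at most $B$ to the expectation of $\sum_t\delta_t^\Pc$.

On $G$ we have $|\delta_t^\Pc|\le\min\{B,K_kw_t\}$.
We use the first bound at the times removed in Proposition~\ref{prop:widths}, and the Cauchy--Schwarz inequality at the others:
\[
\sum_{t=1}^T\delta^\Pc_t\le B\big(\tau+\beta/\sigma^2\big)d+\Big(\tau\sum_{k=1}^{T/\tau}K_k^2\Big)^{1/2}\sqrt{\beta dL}.
\]
Each $K_k$ has the distribution of $K^*$.
By Jensen's inequality, the last term has expectation at most
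\[
\overline K\sqrt{T\beta dL}=120\,\overline KL^2\sigma\sqrt{d\,d_*T}.
\]
This shows that $\Exp\sum_t\delta_t^\Pc\le\tilde D(\Pc;\overline K,B)$.
The same argument applies to the rewards, with $K_k=1$ and with $2C_\Rc$ in place of $B$.
Substituting both bounds in \eqref{eq:bellman} proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusion}

We have replaced the metric entropy in the regret bound for PSRL by an effective dimension.
For fixed eluder and noise dimensions it is subpolynomial in the entropy, and its exponents are optimal for every algorithm.
Some questions remain.
Our logarithmic factors are unlikely to be sharp.
When the entropy is superpolynomial in $d_E$, the constant that separates the upper and lower bounds is raised to a growing power.
The analysis is Bayesian and assumes exact sampling and planning.
It would be useful to find an efficient algorithm with the same worst-case guarantee, and to combine the effective dimension with the horizon dependence of \cite{huang,wang}.

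\begin{thebibliography}{99}
\small
\bibitem{ovr} I.~Osband and B.~Van Roy. Model-based reinforcement learning and the eluder dimension. \emph{NIPS}, 2014. arXiv:1406.1853.
\bibitem{rvr13} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NIPS}, 2013.
\bibitem{ayoub} A.~Ayoub, Z.~Jia, C.~Szepesv\'ari, M.~Wang and L.~F.~Yang. Model-based reinforcement learning with value-targeted regression. \emph{ICML}, 2020.
\bibitem{ren} T.~Ren, T.~Zhang, C.~Szepesv\'ari and B.~Dai. A free lunch from the noise: Provable and practical exploration for representation learning. arXiv:2111.11485, 2021.
\bibitem{huang} J.~Huang, H.~Zhong, L.~Wang and L.~F.~Yang. Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. arXiv:2312.04464, 2023.
\bibitem{wang} Z.~Wang, D.~Zhou, J.~C.~S.~Lui and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
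\bibitem{foster} D.~J.~Foster, S.~M.~Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{goo} T.~Goo and K.~Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
\bibitem{kakade} S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi and W.~Sun. Information theoretic regret bounds for online nonlinear control. \emph{NeurIPS}, 2020.
\bibitem{flynn} H.~Flynn, J.~Watson, I.~Posner and J.~Peters. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.
\bibitem{bps} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{rst} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning via sequential complexities. \emph{JMLR}, 16, 2015.
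\bibitem{yb} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27(5), 1999.
\bibitem{brukhim} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran and A.~Yehudayoff. A characterization of multiclass learnability. \emph{FOCS}, 2022.
\bibitem{strens} M.~Strens. A Bayesian framework for reinforcement learning. \emph{ICML}, 2000.
\bibitem{orv} I.~Osband, D.~Russo and B.~Van Roy. (More) efficient reinforcement learning via posterior sampling. \emph{NIPS}, 2013.
\bibitem{thompson} W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.
\bibitem{rvr14} D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4), 2014.
\bibitem{amin} K.~Amin, M.~Kearns and U.~Syed. Bandits, query learning, and the haystack dimension. \emph{COLT}, 2011.
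\bibitem{wyner} A.~D.~Wyner. The wire-tap channel. \emph{Bell System Technical Journal}, 54(8), 1975.
\end{thebibliography}

\appendix

\section{From hints to lists}\label{app:lists}

We prove Lemma~\ref{lem:tolists} after two preliminary results.
Fix a hinted predictor of accuracy $\epsilon\le\sigma$ and length $h\ge L$.
For $w\in\Wc$, let $Q_{t,w}$ be the law of $y_t$ given $\Hc_t$ and the event $\{W_{1:t}=w_{1:t}\}$.
If this event has conditional probability zero, use the law of $y_t$ given $\Hc_t$.
Each $Q_{t,w}$ is $\Hc_t$-measurable, and $Q_t:=Q_{t,W}$ is the law of $y_t$ given $\Kc_t$.

The first result is a high-probability form of the usual redundancy bound for a mixture.

\begin{lemma}[Total divergence]\label{lem:kl}
There are $\Hc_t$-measurable distributions $\overline Q_t$ such that $\sum_{t\le T}\KL(Q_t\|\overline Q_t)\le5hL$ with probability at least $1-e^{-L}$.
\end{lemma}
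\begin{proof}
Let $p_{t,w}$ be the density of $Q_{t,w}$ with respect to $|\Wc|^{-1}\sum_wQ_{t,w}$.
We choose it to depend on $w$ only through $w_{1:t}$ and to satisfy $p_{t,w}\le|\Wc|$.
Let $\pi_t(w)$ be the probability weights proportional to $\prod_{s<t}p_{s,w}(y_s)$.
They are almost surely well defined, because the product is positive at $w=W$.
Define $\overline Q_t$ by the density
\[
\overline p_t=\frac T{T+1}\sum_w\pi_t(w)p_{t,w}+\frac1{T+1},
\]
and put $Z_t=\log(p_{t,W}(y_t)/\overline p_t(y_t))$ and $\kappa_t=\KL(Q_t\|\overline Q_t)$. Then
\[
Z_t\le h+\log(T+1)\le2h-2,\qquad \Exp[Z_t\mid\Kc_t]=\kappa_t,\qquad \Exp[e^{-Z_t}\mid\Kc_t]\le1 .
\]
The mixture densities telescope:
\[
\prod_t\sum_w\pi_t(w)p_{t,w}(y_t)=\frac1{|\Wc|}\sum_w\prod_tp_{t,w}(y_t)\ge e^{-h}\prod_tp_{t,W}(y_t).
\]
It follows that $\sum_tZ_t\le h+T\log(1+1/T)\le h+1$.

Let $\varphi(z)=e^{-z}-1+z$ and $c=1/(2h)$.
We claim that $\varphi(cz)\le c\varphi(z)/2$ for all $z\le2h-2$.
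For $z\le0$, the power series gives $\varphi(cz)\le c^2\varphi(z)$.
For $0\le z\le2h-2$, use $\varphi(cz)\le c^2z^2/2$ and $\varphi(z)\ge z^2/(2+z)\ge cz^2$.
Since $\Exp[\varphi(Z_t)\mid\Kc_t]\le\kappa_t$, the claim yields
\[
\Exp[e^{-cZ_t}\mid\Kc_t]=1-c\kappa_t+\Exp[\varphi(cZ_t)\mid\Kc_t]\le e^{-c\kappa_t/2}.
\]
The variables $Z_1,\dots,Z_{t-1}$ and $\kappa_1,\dots,\kappa_t$ are $\Kc_t$-measurable.
Hence $\exp(c\sum_t(\kappa_t/2-Z_t))$ has expectation at most one.
By Markov's inequality, with probability at least $1-e^{-L}$,
\[
\sum_t\kappa_t\le2(h+1)+4hL\le5hL .\qedhere
\]
\end{proof}

Let $m=\lceil2\nu\sigma^2/\epsilon^2\rceil\le3\nu\sigma^2/\epsilon^2$.
Call a distribution on $\Real^n$ \emph{regular} if it has the following two properties.
\begin{itemize}
\item The variance of $\langle u,y\rangle$ is at most $2\sigma^2$ whenever $\|u\|_*\le1$.
\item The average of $m$ independent draws is within $2\epsilon$ of the mean with probability at least $1/2$.
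\end{itemize}

\begin{lemma}[Packing means]\label{lem:pack}
Let $Q^1,\dots,Q^\Lambda$ be regular distributions whose means are pairwise more than $4\epsilon$ apart.
Suppose that $\KL(Q^i\|\overline Q)\le\eta$ for some distribution $\overline Q$ and all $i$.
Then $\Lambda\le4\exp(6\nu\sigma^2\eta/\epsilon^2)$.
If $\eta\le\epsilon^2/(6\sigma^2)$, then $\Lambda\le1$.
\end{lemma}
\begin{proof}
Let $B_i$ be the event that the average of $m$ draws is within $2\epsilon$ of the mean of $Q^i$.
These events are disjoint, so one of them has probability at most $1/\Lambda$ under $\overline Q^{\otimes m}$.
That event has probability at least $1/2$ under $(Q^i)^{\otimes m}$.
The data processing inequality gives $m\eta\ge\frac12\log\Lambda-\log2$, which proves the first claim.

For the second claim, suppose that $\Lambda\ge2$.
Let $p_1,p_2$ be the densities of $Q^1,Q^2$ with respect to $\overline Q$, and put $\mathsf H^2=\int(\sqrt{p_1}-\sqrt{p_2})^2\,d\overline Q$.
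Squared Hellinger distance, with this normalization, is at most KL divergence.
The triangle inequality through $\overline Q$ therefore gives $\mathsf H^2\le4\eta\le2\epsilon^2/(3\sigma^2)$.

Let $\Delta>4\epsilon$ be the distance between the two means.
Choose $u$ with $\|u\|_*=1$ and a constant $b$ so that $X=\langle u,y\rangle-b$ has mean $\Delta/2$ under $Q^1$ and $-\Delta/2$ under $Q^2$.
By the Cauchy--Schwarz inequality,
\[
\Delta^2=\Big(\int X(p_1-p_2)\,d\overline Q\Big)^2\le2\mathsf H^2\int X^2(p_1+p_2)\,d\overline Q\le\mathsf H^2(8\sigma^2+\Delta^2).
\]
Thus $\mathsf H^2>16\epsilon^2/(8\sigma^2+16\epsilon^2)\ge2\epsilon^2/(3\sigma^2)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tolists}]
We first check that $Q_t$ is regular on $E_t$.
A draw from $Q_t$ is obtained by drawing a model given $\Kc_t$, evaluating its mean function at $x_t$, and adding its noise.
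So $Q_t$ has mean $g_t=\Exp[f^*(x_t)\mid\Kc_t]$, and on $E_t$ the drawn mean is within $\epsilon$ of $g_t$.
The variance in each dual unit direction is then at most $\epsilon^2+\sigma^2\le2\sigma^2$.
Given the models for $m$ independent draws, the average noise has expected squared norm at most $\nu\sigma^2/m\le\epsilon^2/2$.
Its norm is thus at most $\epsilon$ with probability at least $1/2$, which proves regularity.

At time $t$, collect the means of those $Q_{t,w}$, $w\in\Wc$, that are regular and satisfy $\KL(Q_{t,w}\|\overline Q_t)\le\eta$.
Scanning $\Wc$ in a fixed order, select a maximal subset of these means whose pairwise distances exceed $4\epsilon$.
This list is $\Hc_t$-measurable, and Lemma~\ref{lem:pack} bounds its size.
If $E_t$ occurs and $\KL(Q_t\|\overline Q_t)\le\eta$, the list has a point within $4\epsilon$ of $g_t$, and so within $5\epsilon$ of $f^*(x_t)$.
On the event of Lemma~\ref{lem:kl}, the divergence exceeds $\eta$ at no more than $5hL/\eta$ times.
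\end{proof}

\section{Bounding the number of large widths}\label{app:widths}

\begin{proof}[Proof of Lemma~\ref{lem:widths}]
Start with an infinite row of empty sequences.
Process the times with $w_t>\epsilon$ in order, and append $x_t$ to the first sequence of which it is $\epsilon$-independent.
Such a sequence exists, because $w_t>\epsilon$ makes $x_t$ independent of the empty sequence.
No sequence receives more than $d$ inputs.

Suppose that $x_t$, in episode $k$, is appended to sequence number $b$.
Choose $f,\tilde f\in\Fc_{t_k}$ with $\|f(x_t)-\tilde f(x_t)\|>\epsilon$.
Since $x_t$ is dependent on each of the first $b-1$ sequences, the sum of $\|f-\tilde f\|^2$ over each of them exceeds $\epsilon^2$.
As $\epsilon\le\sigma$, the sum of $\min\{\|f-\tilde f\|^2,\sigma^2\}$ over each is at least $\epsilon^2$.
At most $\tau-1$ of these sequences contain an input from episode $k$.
Proposition~\ref{prop:conf} therefore gives $(b-\tau)\epsilon^2\le\beta$.
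So at most $\tau+\beta/\epsilon^2$ sequences are ever used.
\end{proof}

\section{Eluder dimension for bi-Lipschitz links}\label{app:link}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
Let $x_1,\dots,x_m$ be an independent sequence at scale $\epsilon'\ge\epsilon$, and write $\chi_i=\chi(x_i)$.
Let $\Theta,\tilde\Theta$ witness the independence of $x_i$.
Let $u$ be the unit vector along $(\Theta-\tilde\Theta)\chi_i$ and put $v=(\Theta-\tilde\Theta)^\top u$. Then
\[
\|v\|_2\le2,\qquad\langle v,\chi_i\rangle>\epsilon'/\kappa,\qquad\sum_{s<i}\langle v,\chi_s\rangle^2\le\epsilon'^2 .
\]
With $V_i=(\epsilon'^2/4)I+\sum_{s<i}\chi_s\chi_s^\top$ we get $v^\top V_iv\le2\epsilon'^2$.
The Cauchy--Schwarz inequality then gives $\chi_i^\top V_i^{-1}\chi_i\ge1/(2\kappa^2)$.
By the matrix determinant lemma and the inequality of arithmetic and geometric means,
\[
\Big(1+\frac1{2\kappa^2}\Big)^m\le\frac{\det V_{m+1}}{\det V_1}\le\Big(1+\frac{4m}{p\epsilon^2}\Big)^p .
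\]
Hence $m/p\le3\kappa^2\log(1+4m/(p\epsilon^2))$, which implies the result.
\end{proof}

\section{The lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}.
In our construction one action is rewarding, and a weak signal in every transition encodes its identity.
Informative signals of this kind appear in \cite{amin,foster}.
Here the signal serves to keep the eluder dimension small.
We hide it with random signs indexed by a secret key, in the manner of wiretap coding \cite{wyner}.
That key would make the eluder dimension large at a finer scale, so we encode it in a still weaker signal with a longer key, and so on.

\subsection{Construction}

Take $J$ and $D_1,\dots,D_J$ from Lemma~\ref{lem:gamma}.
Put $m=J+1$, $D_0=0$, $D_m=D$ and $\lambda=\log(8T)$.
Since $q^J\le q\Gamma\le T$, we have $m\le2\log_2T$. Define
\[
v=\frac{\nu\sigma^2}{2m},\qquad
\gamma_j^2=\frac{\Gamma}{512\,m\nu q^{j-1}T},\qquad
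\epsilon_j=\gamma_j\sqrt v\qquad(0\le j\le m),
\]
\[
n_j=\big\lceil512\,m\lambda(\nu+D_{j-1}/q)\big\rceil\qquad(1\le j\le m).
\]
Then $\epsilon_j^2=\epsilon_0^2/q^j$ and $\epsilon_0=\frac\sigma{32m}\sqrt{q\Gamma/T}$.
For $1\le j\le m$ we have $\gamma_j\le1$, and Lemma~\ref{lem:gamma}(a) gives
\begin{equation}\label{eq:leak}
Tn_j\gamma_j^2\le2\lambda\Big(\frac\Gamma{q^{j-1}}+\frac{D_{j-1}\Gamma}{\nu q^j}\Big)\le4\lambda D_j .
\end{equation}

There are $8T$ actions and $4T^2$ contexts $z\in\{1,\dots,4T^2\}$.
Models are indexed by $\theta=(\theta_0,\dots,\theta_m)$, and the prior on $\theta$ is uniform.
Here $\theta_0$ is an action and, for $j\ge1$, the key $\theta_j$ lies in a set $\Theta_j$ of size $\lceil e^{6\lambda D_j}\rceil\le e^{7\lambda D_j}$.
For $1\le j\le m$ we will choose tables
\[
b_j(\theta_{<j},z)\in\{0,1\}^{n_j},\qquad c_j(\theta_{\le j},z)\in\{-1,1\}^{n_j}.
\]
Let $u_j(\theta,z)$ be their coordinatewise product.

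A state consists of a coordinate $\sigma z/(4T^2)$ that records its context, a coordinate $s^0\in\{0,\epsilon_0\}$, and blocks $s^j\in\Real^{n_j}$ for $1\le j\le m$.
The reward is $s^0$.
The initial state has a uniform context and is zero elsewhere.
Under model $\theta$, action $a$ in a state with context $z$ produces a successor with independent coordinates, as follows.
\begin{itemize}
\item Its context is uniform.
\item Its coordinate $s^0$ equals $\epsilon_0\Ind\{a=\theta_0\}$.
\item Coordinate $i$ of block $j$ equals $\pm\sqrt{v/n_j}$ with probabilities $(1\pm\gamma_ju_{j,i}(\theta,z))/2$.
\end{itemize}
The mean of block $j$ is $\epsilon_ju_j(\theta,z)/\sqrt{n_j}$.

Each coordinate of the successor lies in an interval of length at most $2\sigma$, so the noise is $\sigma$-sub-Gaussian.
Its total variance is at most $\sigma^2/4+mv\le\nu\sigma^2$, and the means have norm at most $2\sigma$.
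Each optimal value function is $s^0$ plus a constant, so $K^*\le1$.
The logarithm of the number of models is at most $8m\lambda D$, and the dimension is $2+\sum_jn_j$.
These have the stated orders.

\subsection{Choosing the tables}

Draw all table entries independently and uniformly.
We show that two properties hold together with positive probability.

\paragraph{Separation.}
\emph{If $\theta$ and $\theta'$ first differ at index $j$, and $l=\min\{j+1,m\}$, then $u_l(\theta,z)$ and $u_l(\theta',z)$ differ in at least $n_l/8$ coordinates.
This holds for every context if $j=0$, and for all but fewer than $q$ contexts if $j\ge1$.}

For $j<m$ it suffices that $b_l(\theta_{<l},z)$ and $b_l(\theta'_{<l},z)$ differ in that many coordinates.
This condition involves only the two prefixes.
For $j=m$ we compare $u_m(\theta,z)$ and $u_m(\theta',z)$ directly.
In either case the coordinates differ independently, each with probability at least $1/4$.
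By Hoeffding's inequality, a given pair fails at a given context with probability at most $e^{-n_l/32}$, independently across contexts.

For $j=0$, a union bound over pairs of actions and over contexts bounds the failure probability by $e^{4\lambda-16m\lambda}\le e^{-14m\lambda}$.
For $j\ge1$ there are at most $e^{16m\lambda D_{l-1}}$ pairs of prefixes to consider.
This includes the case $j=m$, because $D_m=D_{m-1}$.
There are at most $e^{2q\lambda}$ sets of $q$ contexts.
The failure probability is thus at most
\[
\exp\big(16m\lambda D_{l-1}+2q\lambda-16m\lambda(q+D_{l-1})\big)\le e^{-14m\lambda}.
\]
In total, separation fails with probability at most $(m+1)e^{-14m\lambda}<1/4$.

\paragraph{Concealment.}
Let $Y$ consist of the contexts $z_1,\dots,z_T$ of the states $s_t$, together with blocks $1,\dots,m$ of all the successors $s'_t$.
Its law does not depend on the actions.
Let $P_a$ be this law given $\theta_0=a$, averaged over the keys.
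Let $P_\emptyset$ be the law under which all contexts and signs are independent and uniform.
The second property is
\begin{equation}\label{eq:conceal}
\frac1{8T}\sum_a{\rm TV}(P_a,P_\emptyset)\le\frac12 .
\end{equation}

The contexts have the same law under $P_a$ and $P_\emptyset$, and they are distinct with probability at least $7/8$.
Fix distinct contexts.
Let $P^{(j)}$ be obtained from $P_a$ by replacing the signs in all blocks after block $j$ by independent uniform signs.
Then $P^{(m)}=P_a$ and $P^{(0)}=P_\emptyset$.
Given $\theta_{<j}$, block $j$ is independent of the other blocks under both $P^{(j)}$ and $P^{(j-1)}$, and the other blocks have the same law under both.
The likelihood ratio for the signs $y\in\{-1,1\}^{T\times n_j}$ of block $j$ is
\[
\frac1{|\Theta_j|}\sum_{\theta_j}\ \prod_{t,i}\big(1+\gamma_ju_{j,i}(\theta,z_t)y_{t,i}\big).
\]
Fix $y$ and the table $b_j$.
As functions of the random table $c_j$, the summands are independent and have mean one.
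By \eqref{eq:leak}, their second moments are at most $(1+\gamma_j^2)^{Tn_j}\le e^{4\lambda D_j}$.
The ratio therefore has variance at most $e^{-2\lambda}$.
Averaging over $y$ and $\theta_{<j}$, and using the convexity of total variation, we find that ${\rm TV}(P^{(j)},P^{(j-1)})$ has expectation at most $e^{-\lambda}/2=1/(16T)$.

It follows that ${\rm TV}(P_a,P_\emptyset)$ has expectation at most $1/8+m/(16T)\le1/4$ over the tables.
By Markov's inequality, \eqref{eq:conceal} holds with probability at least $1/2$.
We now fix tables that satisfy both separation and concealment.

\subsection{Eluder dimension}

Let $\Delta$ be the difference between the mean functions of two models that first differ at index $j$.
At every input,
\[
\|\Delta(x)\|_2^2\le4\sum_{l\ge j}\epsilon_l^2\le8\epsilon_j^2 .
\]
By separation, $\|\Delta(x)\|_2^2\ge\epsilon_j^2/(8q)$ at every input if $j=0$, and outside a set of fewer than $q$ contexts if $j\ge1$.
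When $j\ge1$, the value $\Delta(x)$ depends only on the context of $x$.

Consider an independent sequence at any scale.
The witness $\Delta$ for its $i$th term satisfies $\sum_{s<i}\|\Delta(x_s)\|_2^2<\|\Delta(x_i)\|_2^2$.
If $j=0$, this forces $i\le64q$.
If $j\ge1$, it forces the context of $x_i$ to be new, and the number of distinct earlier contexts to be less than $65q$.
Every term after the first $64q$ therefore has a new context, and there are at most $65q$ such terms.
The sequence has length at most $129q$.

\subsection{Regret}

Generate $\theta$, $Y$, the remaining contexts and the random choices of the algorithm in advance.
Alongside the real run, consider a simulated run with the same random variables in which $s^0$ is always zero.
The two runs agree until the first use of $\theta_0$.
So one of them uses $\theta_0$ if and only if the other does.

The simulated run uses at most $T$ actions, and it is a function of $Y$ and of randomness that is independent of $(\theta,Y)$.
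If $Y$ had law $P_\emptyset$, it would use a uniformly chosen action with probability at most $1/8$.
By \eqref{eq:conceal}, the real run uses $\theta_0$ with probability at most $5/8$.

An algorithm that never uses $\theta_0$ earns nothing.
The optimal policy earns $(\tau-1)\epsilon_0$ in each episode, and no trajectory earns more.
The expected regret is therefore at least
\[
\frac38\cdot\frac T\tau(\tau-1)\epsilon_0\ \ge\ \frac{3\sigma\sqrt{q\Gamma T}}{512\,m}\ \ge\ \frac{\sigma\sqrt{q\Gamma T}}{400\log_2T}.
\]
This proves Theorem~\ref{thm:lower}.\hfill$\square$

\section{The moment of the Lipschitz constant}\label{app:lip}

We show that $\overline K$ cannot be replaced by $\Exp[K^*]$, either in Theorem~\ref{thm:main} or in the bound of \cite{ovr}.
The difficulty is that the sampled Lipschitz constant can be correlated with the widths.

Let $\tau=2$, let $T\ge4$ be even, and put $p=T^{-2/3}$ and $\epsilon=T^{-1/6}$.
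States are pairs $(s^0,s^1)\in\{0,\epsilon\}\times\Real^{4T}$, and the initial state is zero.
Actions $a$ and models $\theta$ both range over $\{0,1,\dots,4T\}$.
The prior gives mass $1-p$ to $\theta=0$ and is uniform otherwise.
Action $0$ leads to the zero state.
An action $a\ne0$ leads to
\[
\big(\epsilon\Ind\{a=\theta\},\ \epsilon e_\theta+\xi\big),\qquad\xi\sim N(0,I),
\]
where $e_1,\dots,e_{4T}$ is the standard basis and $e_0=0$.
The reward is $\Ind\{\theta\ne0,\ s^0\ne0\}-\frac12\Ind\{a\ne0\}$, without noise.

The reward class has two members, whose difference takes the values $0$ and $1$, so its eluder dimension is at most one.
Distinct mean transitions agree when $a=0$ and have squared distance in $[\epsilon^2,3\epsilon^2]$ when $a\ne0$.
So the transition class has eluder dimension at most three.
We have $K^*=0$ if $\theta=0$ and $K^*\le1/\epsilon$ otherwise, which gives $\Exp[K^*]\le T^{-1/2}$.
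With $\sigma_\Rc=1/T$ and $\sigma_\Pc=1$, either bound would be polylogarithmic in $T$ if it held with $\Exp[K^*]$.

However, every algorithm has expected regret at least $T^{1/3}/16$.
Let $N$ be its expected number of nonzero actions under $\theta=0$.
If $N>1/(4\epsilon^2)$, its expected regret is at least $(1-p)N/2\ge T^{1/3}/16$.

Suppose instead that $N\le1/(4\epsilon^2)$.
For $\theta\ne0$, modify model $\theta$ so that $s^0$ is always zero.
This does not change the probability that action $\theta$ is ever used.
The KL divergence of the history under model $0$ from the history under the modified model is $N\epsilon^2/2\le1/8$.
By Pinsker's inequality, their total variation distance is at most $1/4$.
Under model $0$, a uniformly chosen nonzero action is used with probability at most $1/4$.
Hence, given $\theta\ne0$, the algorithm never uses action $\theta$ with probability at least $1/2$.
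In that case it loses at least $1/2$ in each of the $T/2$ episodes.
Its expected regret is then at least $pT/8=T^{1/3}/8$.

\end{document}
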